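# Hedging the Price of Drift: Dynamic Regret Governed by the Fourth Powers of the Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online forecast combination under squared loss when the best combination weights drift. The oracle inequality of Wang, Goude and Yao (2026) has a tracking cost of order $\sqrt{dTP_T}$, for dimension $d$, horizon $T$ and comparator path length $P_T$. Later work reached $(dTP_T^2)^{1/3}$ up to logarithms. Both bounds charge every round at the worst-case error scale. We give a deterministic forecaster with leading term $(d\,Q_TP_T^2\log^2(2dT))^{1/3}$, where $Q_T$ is the sum of the **fourth powers of the comparator's own residuals**. The forecaster knows neither $Q_T$ nor $P_T$ and needs no bounded-iterate condition. For bounded outcomes, it also trails the best raw predictor by only the logarithm of the pool size. A version of the bound holds for arbitrary real outcomes. Finally, we prove a lower bound that matches up to logarithms for every non-increasing profile of residual sizes, even when the learner is told the profile.

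## 1 Introduction

A deployed forecaster usually errs by much less than the size of its target, and its error level changes over time. French electricity load is measured in tens of gigawatts. In the study of Wang, Goude and Yao (2026), the root mean squared error of the combined forecast was about 620 MW before the first COVID-19 lockdown, 1,090 MW during it and 580 MW afterwards. Drift is easier to separate from noise when errors are small. A tracking guarantee should therefore be stated on the scale of the realised errors, without requiring that scale to be known.

Current guarantees do this only in part. The MELO method of Wang, Goude and Yao combines $M$ raw forecasts with $K$ exponentially weighted least-squares experts. Put $d=M+1$. Up to logarithmic and initialisation terms, and for a suitable grid, their main theorem gives

$$
L_T(\hat y)\le \min\Big\{\min_j L_T(f^{(j)}),\;L_T(u)+O\big(\sqrt{dTP_T}\big)\Big\}+O\big(\sqrt{(M+K)T}\big).
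$$

It assumes bounded outcomes and bounded least-squares iterates. The best worst-case tracking bound that we know is due to Li et al. (2026):

$$
O\big(d\log^2T+(dTP_T^2)^{1/3}\log^{4/3}T\big).
$$

Neither bound improves when the comparator forecasts well. Small-loss bounds do improve in that case, but the available ones have square-root form.

We propose QUARTO (quarticity-adaptive tracking by online aggregation). The name comes from econometrics, where a sum of fourth powers is called a quarticity. QUARTO keeps the two layers of MELO but changes what is hedged. Each expert sets a price on coefficient movement and fits a whole coefficient path to the past. It then adjusts the penalty on each possible change according to how much noise has affected the evidence for that change.

The fourth power has a simple origin. Sequential least squares pays roughly $\sum_t r_t^2\phi_t$, where $r_t$ is the residual and $\phi_t$ is the leverage of round $t$. The usual analysis of forgetting bounds $\sum_t\phi_t$, which pairs with $\max_t r_t^2$. In a random-walk model one can bound $\sum_t\phi_t^2$, which pairs with $\sum_t r_t^4$. The main work is to keep this second bound when the change times and noise levels are both unknown.

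**Contributions.**

- We prove an oracle inequality with leading term $(Q_TV_T^2\log^2(2dT))^{1/3}$, where $V_T\le\sqrt d\,P_T$ is the $\ell_1$ path length. For regression, this improves the logarithmic factors of Li et al. in the worst case and is polynomially smaller when residuals are polynomially small.
- We show that the same forecaster keeps a cube-root guarantee with no assumption on the outcomes.
- We show that, for every non-increasing profile of residual bounds, the minimax regret depends on the profile only through its sum of fourth powers, up to logarithms.

## 2 Related Work

**Dynamic regret for curved losses.** Path-length bounds for convex losses go back to Zinkevich (2003), and Zhang, Lu and Zhou (2018) obtained the optimal square-root rate. Yuan and Lamperski (2020) analysed forgetting factors. Baby and Wang (2021) established the rate $T^{1/3}P_T^{2/3}$ for exp-concave losses. Its dimension factor was reduced to $d$ by Zhang, Zhao and Sugiyama (2025), and to $d^{2/3}$ by Wang, Yang et al. (2026) and Wang, Zhao and Zhou (2026). Li et al. (2026) reached $d^{1/3}$ and proved it optimal up to logarithms. Their result is the closest to ours. It covers all exp-concave losses with proper predictions, while we treat squared-loss regression with clipped predictions.

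**Adaptation to the size of the errors.** Zhao et al. (2020) proved a bound of order $\sqrt{(1+P_T+L_T(u))(1+P_T)}$ for smooth losses. Jacobsen and Cutkosky (2024) obtained square-root small-loss bounds for regression, using a loss-based measure of drift. They already dispense with bounded iterates and known outcome bounds. In a well-specified scalar model with independent $\sigma$-sub-Gaussian noise, Baby and Wang (2019) obtained the rate $\sigma^{4/3}T^{1/3}P_T^{2/3}$. Raj, Gaillard and Saad (2020) studied the stochastic problem with covariates. We are not aware of an earlier fourth-power dynamic-regret bound for individual sequences. Audibert (2009) studied the effect of moment conditions on static aggregation.

**Filtering and change detection.** Busuttil and Kalnishkan (2007) and Moroshko and Crammer (2013) gave worst-case bounds for Kalman-type regression in terms of squared coefficient increments. We use a random-walk model only as an auxiliary device. The vectors $g_t$ below are the jump signatures of Willsky and Jones (1976). Our fitted paths are smoothed versions of the fused lasso (Tibshirani et al., 2005).

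**Tools from online learning.** Expanding a comparator in a temporal dictionary with coordinate-wise potentials follows Zhang, Cutkosky and Paschalidis (2023). Our penalty is the hyperbolic entropy of Ghai, Hazan and Singer (2020), with a second-order correction in the manner of Cesa-Bianchi, Mansour and Stoltz (2007). We analyse it by dual ascent (Shalev-Shwartz and Singer, 2007). The multiplicative variance update is modelled on online load balancing (Aspnes et al., 1997). The outer layer is a variant of AdaHedge (de Rooij et al., 2014), and its logarithmic overhead for bounded outcomes is classical. The new step is to drive the penalties by residual-weighted derivatives of the Kalman leverage.

## 3 Methodology

At round $t\in[T]$ the learner sees base forecasts $z_t=(f_t^{(1)},\dots,f_t^{(M)})^\top$, predicts $\hat y_t$ and then observes $y_t\in\mathbb R$. Put $\tilde z_t=(z_t^\top,1)^\top\in\mathbb R^d$. The learner is given $T$, a bound $B_z\ge\max_t\|\tilde z_t\|_2$ and a clipping radius $B>0$.

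In this section outcomes and forecasts are measured in units of $B$. We write $x_t=\tilde z_t/B_z$, and $\operatorname{clip}$ is projection onto $[-1,1]$.

An index $i=(\tau,j)\in\mathcal I=[T]\times[d]$ denotes a change of coefficient $j$ at time $\tau$. Its step feature is

$$
\psi_{t,i}=x_{t,j}\,\mathbf 1\{\tau\le t\}.
$$

A path with starting point $w$ and increments $\Delta\in\mathbb R^{\mathcal I}$ thus forecasts $x_t^\top w+\psi_t^\top\Delta$.

**Step 1. Fused least-squares experts.** An expert has a price $\lambda\ge64$ and a switch $\kappa\in\{0,1\}$. The choice $\kappa=0$ forces the path to start at zero. The expert keeps a vector $s^t\in(0,\infty)^{\mathcal I}$, initially $s_i^1=1/(\lambda^2dT)$. Define

$$
c_i(s)=\frac1{\lambda^2d^2T^2s_i},\qquad
\Omega_c(a)=\max_{\theta\in\mathbb R}\Big\{\theta a-c\cosh\frac\theta\lambda\Big\}
=\lambda a\operatorname{arsinh}\frac{\lambda a}{c}-\sqrt{c^2+\lambda^2a^2}.
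$$

The penalty $\Omega_c$ is a smooth substitute for $\lambda|a|$, up to a logarithmic factor. With working targets $\bar y_n$ defined below, let

$$
J_t(w,\Delta;s)=\sum_{n=1}^{t}\big(\bar y_n-\kappa x_n^\top w-\psi_n^\top\Delta\big)^2+\|w\|_2^2+2\sum_{i\in\mathcal I}\Omega_{c_i(s)}(\Delta_i).
\tag{1}
$$

This function is strictly convex and coercive. At round $t$ the expert computes the minimiser $(w^t,\Delta^t)$ of $J_{t-1}(\cdot\,;s^t)$ and predicts

$$
\check y_t=\operatorname{clip}(m_t),\qquad m_t=\kappa x_t^\top w^t+\psi_t^\top\Delta^t .
$$

After observing $y_t$, it sets

$$
r_t=(y_t-\check y_t)\,\mathbf 1\{(y_t-\check y_t)(\check y_t-m_t)\ge0\},\qquad \bar y_t=\check y_t+2r_t .
\tag{2}
$$

The indicator equals one whenever $|y_t|\le1$.

**Step 2. Residual-driven penalty update.** Define

$$
\nu_t(s)=\min_{p\in\mathbb R^{t-1}}\Big\{\|p\|_2^2+\kappa\Big\|x_t-\sum_{n<t}p_nx_n\Big\|_2^2+\sum_i s_i\Big(\psi_{t,i}-\sum_{n<t}p_n\psi_{n,i}\Big)^2\Big\}.
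\tag{3}
$$

This is the predictive variance of a Kalman filter with process-noise variances $s$. Its leverage is $\phi_t(s)=\nu_t(s)/(1+\nu_t(s))$. Write $g_t(s)=\psi_t-\sum_{n<t}p_n\psi_n$ for the minimising $p$.

The expert first raises the variances, including those attached to past dates:

$$
\hat s^t\in\arg\max_{s\ge s^t}\big\{16r_t^2\phi_t(s)-\lambda^2\|s\|_1\big\},
\tag{4}
$$

where the constraint is coordinate-wise. It then applies a multiplicative update:

$$
\beta_t=\frac{2r_t}{1+\nu_t(\hat s^t)},\qquad b_{t,i}=\frac{\beta_t\,g_{t,i}(\hat s^t)}{\lambda},\qquad s_i^{t+1}=\hat s_i^t\,(1+b_{t,i}^2).
\tag{5}
$$

**Step 3. Aggregation over base and fused experts.** Let $a_{t,1},\dots,a_{t,N}$ be the $M$ clipped raw forecasts and the $K$ expert forecasts, so $N=M+K$. Let $L_{t,k}$ be their cumulative losses. Starting from $G_0=32\log N$, put

$$
\eta_t=\frac{\log N}{G_{t-1}},\qquad \pi_{t,k}=\frac{e^{-\eta_tL_{t-1,k}}}{\sum_l e^{-\eta_tL_{t-1,l}}},\qquad \hat y_t=\sum_k\pi_{t,k}a_{t,k}.
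$$

After the outcome is revealed, update

$$
\mu_t=-\frac1{\eta_t}\log\sum_k\pi_{t,k}e^{-\eta_t(a_{t,k}-y_t)^2},\qquad G_t=G_{t-1}+\big[(\hat y_t-y_t)^2-\mu_t\big]_+ .
$$

**Grid design.** We use both values of $\kappa$ and the prices $\lambda=64\cdot2^k$ for $0\le k\le\lceil3\log_2T\rceil$. Hence $K=O(\log 2T)$.

**Implementation and complexity.** Each expert solves two smooth convex programs per round, (1) and (4), each with $O(td)$ active variables. We assume exact solutions. Unlike the recursions of MELO, these computations grow with $t$.

## 4 Theoretical guarantee

All upper bounds below are deterministic and hold for every comparator simultaneously. Proofs are in Appendix A.

**Setup.** We return to the original units, and $\operatorname{clip}_B$ is projection onto $[-B,B]$. The cumulative squared loss of a forecast sequence is $L_T(\cdot)$. For a path $u=(u_1,\dots,u_T)$ in $\mathbb R^d$, define

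$$
L_T(u)=\sum_{t=1}^T(y_t-\tilde z_t^\top u_t)^2,\qquad
Q_T=\sum_{t=1}^T\big(y_t-\operatorname{clip}_B(\tilde z_t^\top u_t)\big)^4,
$$

$$
P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_2,\qquad V_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_1\le\sqrt d\,P_T .
$$

Put $\Lambda=\log(2dT)$. In the theorems, $C$ and $c$ are positive absolute constants.

**Assumptions.** The only standing assumption is $\|\tilde z_t\|_2\le B_z$. Conditions on outcomes or comparators are stated where they are used.

**Single-price tracking.** The first result describes one expert.

**Theorem 1 (informal; see Theorem A.4).** *Suppose $B=B_z=1$ and $|y_t|\le1$. Up to initialisation terms and a logarithmic factor multiplying $V_T$, the expert with price $\lambda$ and $\kappa=1$ satisfies*

$$
L_T(\check y)-L_T(u)\lesssim \lambda V_T+\frac{Q_T}{\lambda^2}+d\log(1+T).
$$

A high price makes the expert slow to follow drift, and a low price makes it sensitive to noise. The balancing price $(Q_T/V_T)^{1/3}$ involves two unknown quantities.

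**Multi-price aggregation.** Hedging over the grid gives the main result.

**Theorem 2 (QUARTO oracle inequality).**

*(a) If $|y_t|\le B$ for all $t$, then for every path $u$,*

$$
L_T(\hat y)\le\min\Big\{\min_{j\le M}L_T(f^{(j)}),\;L_T(u)+C\,\Psi_T(u)\Big\}+32B^2\log(M+K),
$$

*where*

$$
\Psi_T(u)=\big(B_z^2\,Q_T\,V_T^2\,\Lambda^2\big)^{1/3}+BB_zV_T\Lambda+dB^2\log(1+T)+B_z^2\|u_1\|_2^2 .
$$

*(b) For arbitrary real outcomes, and every path with $|\tilde z_t^\top u_t|\le B$ for all $t$,*

$$
L_T(\hat y)\le L_T(u)+C\Big[\big(B_z^2\,Q_T\,\bar V_T^2\,\Lambda^2\big)^{1/3}+BB_z\bar V_T\Lambda\Big],
\qquad \bar V_T=\frac B{B_z}+\|u_1\|_1+V_T .
$$

In part (a), the outcome range $B$ does not multiply the leading term. In part (b), the dimension appears explicitly only inside the logarithm.

**Optimality.** Since $Q_T$ ignores the order of the rounds, one may ask whether another order-free summary of the residuals would give a better bound. The next theorem rules this out, up to logarithms.

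**Theorem 3 (Lower bound for every profile).** *Let $B_z\ge\sqrt2$, $P\ge0$ and $B\ge\sigma_1\ge\dots\ge\sigma_T\ge0$, and put $Q=\sum_t\sigma_t^4$. Fix any deterministic forecaster, which may depend on all these quantities. There are data with $\|\tilde z_t\|_2\le B_z$ and $|y_t|\le B$, and a path with*

$$
P_T\le P,\qquad B_z^2\|u_1\|_2^2\le2dB^2,\qquad |y_t-\tilde z_t^\top u_t|\le\sigma_t\quad(t\in[T]),
$$

*such that*

$$
L_T(\hat y)-L_T(u)\ge c\min\Big\{B^2T,\;\big(B_z^2\,d\,Q\,P^2\big)^{1/3}+BB_z\sqrt d\,P+dB^2\Big\}.
$$

On this class $Q_T\le Q$ and $V_T\le\sqrt d\,P$, and the regret of QUARTO is at most $4B^2T$. Theorem 2(a) therefore matches every term up to a factor $O(\Lambda)$, and the leading term up to $O(\Lambda^{2/3})$.

## 5 Comparison with earlier guarantees

**Worst-case residuals.** If $|y_t|\le B$, then

$$
Q_T\le\min\{16B^4T,\;4B^2L_T(u)\}.
$$

Fix $B$, $B_z$ and a bound on $\|u_1\|_2$. For $T\ge2$, Theorem 2(a) and the trivial bound $4B^2T$ give regret

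$$
O\big(d\log T+(dTP_T^2)^{1/3}\log^{2/3}T\big).
$$

This halves both logarithmic exponents of Li et al. for regression. Their bound also has a branch $\sqrt{T(1+P_T)}$ for comparators in a known ball. That branch is retained by adding the clipped forecaster of Zhang, Lu and Zhou (2018) to the pool in Step 3.

**Small residuals.** The table lists the regret guarantees, up to logarithms, for fixed $d$ and a bounded comparator with $P_T\asymp1$.

| Size of comparator residuals | MELO | Zhao et al. (2020) | Li et al. (2026) | Theorem 2 |
|---|---|---|---|---|
| $1$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/3}$ |
| $T^{-1/8}$ | $T^{1/2}$ | $T^{3/8}$ | $T^{1/3}$ | $T^{1/6}$ |
| $T^{-1/4}$ | $T^{1/2}$ | $T^{1/4}$ | $T^{1/3}$ | $1$ |

Theorem 2 implies a cube-root small-loss bound, with $L_T(u)$ in place of $T$. It is strictly stronger than that bound, which would give only $T^{1/6}$ in the last row.

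**Heavy-tailed residuals.** Part (b) gives regret $\tilde O(T^{1/3})$ whenever $\bar V_T=O(1)$ and the empirical fourth moment $Q_T/T$ is bounded. No lower empirical moment suffices (Remark A.6).

Suppose in particular that $y_t=\tilde z_t^\top u_t+\xi_t$ for a fixed path as in part (b), with martingale-difference noise satisfying $\mathbb E\xi_t^4\le\sigma^4$. The expected regret then equals $\mathbb E\sum_t(\hat y_t-\tilde z_t^\top u_t)^2$. By Jensen's inequality, the leading term of its bound is $C\sigma^{4/3}T^{1/3}(B_z\bar V_T\Lambda)^{2/3}$. This requires neither sub-Gaussian tails nor knowledge of $\sigma$.

## 6 Conclusion

The cost of tracking a drifting forecast combination is governed by the sum of the fourth powers of its residuals. QUARTO attains the corresponding rate without knowing the drift or the noise levels, and it remains competitive with the best raw predictor.

The guarantee concerns a new forecaster and does not apply to MELO as originally implemented. QUARTO is more expensive than both MELO and the algorithm of Li et al., our constants are not optimised, and we report no experiments. It remains open whether the factor $\Lambda^{2/3}$ can be removed from the fourth-power bound, and whether that bound can be reached at a per-round cost polylogarithmic in $T$.

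## References

- Aspnes, J., Azar, Y., Fiat, A., Plotkin, S. and Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*.
- Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics*.
- Baby, D. and Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.
- Baby, D. and Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.
- Busuttil, S. and Kalnishkan, Y. (2007). Online regression competitive with changing predictors. *ALT*.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- de Rooij, S., van Erven, T., Grünwald, P. and Koolen, W. (2014). Follow the leader if you can, hedge if you must. *JMLR*.
- Ghai, U., Hazan, E. and Singer, Y. (2020). Exponentiated gradient meets gradient descent. *ALT*.
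- Jacobsen, A. and Cutkosky, A. (2024). Online linear regression in dynamic environments via discounting. arXiv:2405.19175.
- Li, Y., Wu, W., Zhang, H., Wang, Q., Zhang, C., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.
- Moroshko, E. and Crammer, K. (2013). A last-step regression algorithm for non-stationary online learning. arXiv:1303.3754.
- Raj, A., Gaillard, P. and Saad, C. (2020). Non-stationary online regression. arXiv:2011.06957.
- Shalev-Shwartz, S. and Singer, Y. (2007). A primal-dual perspective of online learning algorithms. *Machine Learning*.
- Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *JRSS B*.
- Wang, Y., Goude, Y. and Yao, Q. (2026). Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541.
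- Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y. and Zhang, L. (2026). From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.
- Wang, Y.-H., Zhao, P. and Zhou, Z.-H. (2026). On the relation between interval regret and dynamic regret. arXiv:2609.34423.
- Willsky, A. and Jones, H. (1976). A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems. *IEEE Transactions on Automatic Control*.
- Yuan, J. and Lamperski, A. (2020). Trading-off static and dynamic regret in online least-squares and beyond. *AAAI*; arXiv:1909.03118.
- Zhang, L., Lu, S. and Zhou, Z.-H. (2018). Adaptive online learning in dynamic environments. *NeurIPS*.
- Zhang, Y.-J., Zhao, P. and Sugiyama, M. (2025). Non-stationary online learning for curved losses: improved dynamic regret via mixability. arXiv:2506.10616.
- Zhang, Z., Cutkosky, A. and Paschalidis, I. (2023). Unconstrained dynamic regret via sparse coding. *NeurIPS*.
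- Zhao, P., Zhang, Y.-J., Zhang, L. and Zhou, Z.-H. (2020). Dynamic regret of convex and smooth functions. *NeurIPS*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proofs for the pathwise guarantees

The single-expert bound rests on three estimates. The total process-noise variance controls the squared leverages (Lemma A.1). The residual-weighted leverages in turn control the growth of that variance (Lemma A.2). They also bound the gap between the expert's loss and the increase of the penalised objective (Lemma A.3). Theorem A.4 combines these estimates. We then treat aggregation and the lower bounds.

### A.1 Setup and notation

We use the units of Section 3, so $\|x_t\|_2\le1$ and forecasts lie in $[-1,1]$. A comparator $u_t$ is replaced by $B_zu_t/B$. Losses are thereby divided by $B^2$, and $Q_T$ by $B^4$.

In Sections A.2–A.5 we fix one expert $(\lambda,\kappa)$ and write

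$$
D_t=4r_t^2\phi_t(\hat s^t),\qquad F_t(s)=\min_{w,\Delta}J_t(w,\Delta;s).
$$

The objective in (3) is a strictly convex quadratic in $p$, and it is affine and non-decreasing in $s$. Hence $\nu_t$ and $\phi_t$ are smooth, concave and coordinate-wise non-decreasing. The envelope theorem and (3) give

$$
\frac{\partial\phi_t}{\partial s_i}(s)=\frac{g_{t,i}(s)^2}{(1+\nu_t(s))^2},\qquad \sum_is_i\,g_{t,i}(s)^2\le\nu_t(s).
\tag{6}
$$

### A.2 A square-summable bound on the leverages

**Lemma A.1.** *For every $s\in(0,\infty)^{\mathcal I}$ and all $a_1,\dots,a_T\ge0$,*

$$
\sum_{t=1}^Ta_t\phi_t(s)\le\Big(\|s\|_1\sum_{t=1}^Ta_t^2\Big)^{1/2}+\kappa\,d\log(1+T)\max_ta_t .
$$

*Proof.* Treat the features as fixed, and put $S_\tau=\operatorname{diag}(s_{(\tau,1)},\dots,s_{(\tau,d)})$. Consider independent Gaussian variables

$$
W_0\sim N(0,\kappa I),\qquad W_\tau-W_{\tau-1}\sim N(0,S_\tau),\qquad \xi_n\sim N(0,1),
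$$

and observations $O_n=x_n^\top W_n+\xi_n$. The objective in (3) is the variance of $x_t^\top W_t-\sum_{n<t}p_nO_n$. Therefore

$$
\nu_t(s)=x_t^\top\Sigma_tx_t,\qquad \Sigma_t=\operatorname{Cov}(W_t\mid O_1,\dots,O_{t-1}).
$$

Write $\nu_t^0,\phi_t^0$ for the values when $\kappa=0$, and $\nu_t^1,\phi_t^1$ for those when $\kappa=1$.

Take $\kappa=0$. The covariance starts at zero. In round $t$ it first increases by $S_t$ and then decreases by $\Sigma_tx_tx_t^\top\Sigma_t/(1+\nu_t^0)$. Its final trace is non-negative. Since $\nu_t^0\le\|\Sigma_tx_t\|_2$, we obtain

$$
\sum_t(\phi_t^0)^2\le\sum_t\frac{\|\Sigma_tx_t\|_2^2}{1+\nu_t^0}\le\sum_t\operatorname{tr}S_t=\|s\|_1 .
$$

Cauchy–Schwarz proves the claim in this case.

Now take $\kappa=1$. Let $X$ have rows $x_t^\top$, and let $H\succeq I$ be the covariance of $(O_1,\dots,O_T)$ when $\kappa=0$. For $\kappa=1$ that covariance is $H+XX^\top$. A Gaussian covariance determinant is the product of the successive conditional variances, which here are $1+\nu_t$. As $\nu_t^1\ge\nu_t^0$, the differences $\phi_t^1-\phi_t^0$ are non-negative, and

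$$
\sum_t(\phi_t^1-\phi_t^0)\le\sum_t\log\frac{1+\nu_t^1}{1+\nu_t^0}
=\log\det\big(I+X^\top H^{-1}X\big)\le d\log(1+T).
$$

Adding $\sum_ta_t(\phi_t^1-\phi_t^0)$ to the bound for $\kappa=0$ completes the proof. ∎

### A.3 Growth of the variances

**Lemma A.2.** *In every round, $s^t\le\hat s^t\le s^{t+1}$, $\max_i|b_{t,i}|\le1/2$, and*

$$
\lambda^2\big(\|s^{t+1}\|_1-\|s^t\|_1\big)\le5D_t .
$$

*Proof.* The ordering is immediate. Increasing any coordinate of $\hat s^t$ is feasible in (4), so each partial derivative of the objective at $\hat s^t$ is non-positive. By (6), this says that $4\beta_t^2g_{t,i}(\hat s^t)^2\le\lambda^2$, that is, $|b_{t,i}|\le1/2$.

Comparing the objective of (4) at $\hat s^t$ and at $s^t$ gives

$$
\lambda^2\big(\|\hat s^t\|_1-\|s^t\|_1\big)\le16r_t^2\phi_t(\hat s^t)=4D_t .
$$

By (5) and (6),

$$
\lambda^2\big(\|s^{t+1}\|_1-\|\hat s^t\|_1\big)=\beta_t^2\sum_i\hat s_i^t\,g_{t,i}(\hat s^t)^2\le\beta_t^2\nu_t(\hat s^t)\le D_t .
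$$

Add the last two inequalities. ∎

### A.4 A one-step potential inequality

**Lemma A.3.** *For every $t$,*

$$
F_t(s^{t+1})-F_{t-1}(s^t)\ge4r_t^2-D_t .
$$

*Proof.* **Duality.** For $\alpha\in\mathbb R^t$ put $\zeta(\alpha)=\sum_n\alpha_nx_n$ and $\theta(\alpha)=\sum_n\alpha_n\psi_n$. Define

$$
\mathcal D_t(\alpha;s)=2\sum_{n\le t}\alpha_n\bar y_n-\|\alpha\|_2^2-\kappa\|\zeta(\alpha)\|_2^2-2\sum_ic_i(s)\cosh\frac{\theta_i(\alpha)}\lambda .
$$

For any $(w,\Delta)$, write $\rho_n=\bar y_n-\kappa x_n^\top w-\psi_n^\top\Delta$. We have

$$
\rho_n^2\ge2\alpha_n\rho_n-\alpha_n^2,\qquad
\|w\|_2^2\ge2\kappa\zeta^\top w-\kappa\|\zeta\|_2^2,\qquad
2\Omega_{c_i}(\Delta_i)\ge2\theta_i\Delta_i-2c_i\cosh\frac{\theta_i}\lambda .
$$

Summing them shows that $F_t(s)\ge\mathcal D_t(\alpha;s)$ for every $\alpha$.

From now on, let $\alpha_n=\bar y_n-\kappa x_n^\top w^t-\psi_n^\top\Delta^t$ for $n<t$, and let $\alpha_t=0$. The stationarity conditions for $J_{t-1}(\cdot\,;s^t)$ are

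$$
w^t=\kappa\zeta(\alpha),\qquad \Delta_i^t=\frac{c_i(s^t)}\lambda\sinh\frac{\theta_i(\alpha)}\lambda .
\tag{7}
$$

For $J_{t-1}$ at its minimiser, all the inequalities above are therefore equalities. Hence $\mathcal D_t(\alpha;s^t)=F_{t-1}(s^t)$.

**A scalar inequality.** For $|b|\le1/2$,

$$
e^b\le1+b+b^2(1+b)=(1+b^2)(1+b).
$$

For $b\le0$ this follows from $e^b\le1+b+b^2/2$, and for $b\ge0$ from $e^b\le1+b+b^2$. Applying it to $b$ and $-b$ yields

$$
\cosh(a+b)\le(1+b^2)(\cosh a+b\sinh a),\qquad a\in\mathbb R .
\tag{8}
$$

**The ascent step.** Let $p$ be the minimiser in (3) at $s=\hat s^t$, and put $v=(-p^\top,1)^\top\in\mathbb R^t$. Abbreviate $g=g_t(\hat s^t)$ and $\nu=\nu_t(\hat s^t)$. Then

$$
\theta(v)=g,\qquad \|v\|_2^2+\kappa\|\zeta(v)\|_2^2\le1+\nu .
$$

By (5), $c_i(s^{t+1})\le c_i(s^t)/(1+b_{t,i}^2)$. Lemma A.2, (8) and (7) then give

$$
c_i(s^{t+1})\cosh\frac{\theta_i(\alpha)+\beta_tg_i}\lambda\le c_i(s^t)\cosh\frac{\theta_i(\alpha)}\lambda+\beta_tg_i\Delta_i^t .
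$$

Expanding the quadratic terms of $\mathcal D_t$ and using (7) again, we get

$$
\mathcal D_t(\alpha+\beta_tv;s^{t+1})\ge F_{t-1}(s^t)+2\beta_t\sum_{n\le t}v_n\big(\bar y_n-\alpha_n-\kappa x_n^\top w^t-\psi_n^\top\Delta^t\big)-\beta_t^2(1+\nu).
$$

The summands with $n<t$ vanish by the choice of $\alpha$. This is why $p$ is allowed to depend on $y_t$. The remaining summand is $\bar y_t-m_t=2r_t+(\check y_t-m_t)$, and (2) ensures $\beta_t(\check y_t-m_t)\ge0$. Consequently,

$$
F_t(s^{t+1})-F_{t-1}(s^t)\ge4\beta_tr_t-\beta_t^2(1+\nu)=\frac{4r_t^2}{1+\nu}=4r_t^2-D_t .\qquad∎
$$

### A.5 Dynamic regret of a single fused expert

**Theorem A.4.** *Let $u$ be a path with $\min\{|y_t|,|x_t^\top u_t|\}\le1$ for every $t$. Put*

$$
u_0=\kappa u_1,\qquad V=\sum_{t=1}^T\|u_t-u_{t-1}\|_1,\qquad Y=1+\max_t|y_t| .
$$

*For $\lambda\ge64$, the expert $(\lambda,\kappa)$ satisfies*

$$
\begin{aligned}
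L_T(\check y)-L_T(u)\le{}&\lambda V\log\big(1+42d^2T^3Y^2\lambda V\big)+\frac{320\,Q_T}{\lambda^2}\\
&+\kappa\Big(\tfrac12\|u_1\|_2^2+4Y^2d\log(1+T)\Big)+2 .
\end{aligned}
$$

*Proof.* Denote the left side by $\mathrm{Reg}$, and put

$$
e_t=x_t^\top u_t-\check y_t,\qquad E=\sum_te_t^2,\qquad D=\sum_tD_t,\qquad S=\|s^{T+1}\|_1 .
$$

**Reduction to the working targets.** The regret in round $t$ is $2(y_t-\check y_t)e_t-e_t^2$. We claim that it is at most $2r_te_t-e_t^2$. This needs checking only when the indicator in (2) is zero. By symmetry we may then assume $m_t>1=\check y_t$ and $y_t>1$. The hypothesis gives $x_t^\top u_t\le1$, so $(y_t-\check y_t)e_t\le0=r_te_t$, as required.

Since $\bar y_t-x_t^\top u_t=2r_t-e_t$, it follows that

$$
2\,\mathrm{Reg}+E\le\sum_t(4r_te_t-e_t^2)=\sum_t4r_t^2-\sum_t(\bar y_t-x_t^\top u_t)^2 .
$$

Sum Lemma A.3 over $t$. Initially $F_0(s^1)=-2\sum_ic_i(s^1)=-2$. At the end, $F_T(s^{T+1})\le J_T(u_0,\Delta;s^{T+1})$, where $\Delta$ lists the increments of $u_0,\dots,u_T$. Therefore

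$$
2\,\mathrm{Reg}+E\le D+\|u_0\|_2^2+2\sum_i\Omega_{c_i(s^{T+1})}(\Delta_i)+2 .
\tag{9}
$$

**Bounding $D$.** Since $\lambda^2\|s^1\|_1=1$, Lemma A.2 gives

$$
\lambda^2S\le1+5D .
\tag{10}
$$

The variances only increase, so $\phi_t(\hat s^t)\le\phi_t(s^{T+1})$. Also $|r_t|\le Y$. Write $A=\kappa Y^2d\log(1+T)$. Lemma A.1 at the single vector $s^{T+1}$, followed by the arithmetic–geometric mean inequality, gives

$$
D\le4\Big(S\sum_tr_t^4\Big)^{1/2}+4A\le\frac{\lambda^2S}{10}+\frac{40}{\lambda^2}\sum_tr_t^4+4A .
$$

Inserting (10) and rearranging,

$$
D\le\frac15+\frac{80}{\lambda^2}\sum_tr_t^4+8A .
$$

Let $\varepsilon_t=y_t-\operatorname{clip}(x_t^\top u_t)$. As $\check y_t\in[-1,1]$, we have $|r_t|\le|\varepsilon_t|+\min\{|e_t|,2\}$. Hence $r_t^4\le8\varepsilon_t^4+32e_t^2$. Since $80\cdot32\le\lambda^2$,

$$
D\le\frac15+\frac{640\,Q_T}{\lambda^2}+E+8A .
\tag{11}
$$

**Bounding the penalty.** We have $D\le4TY^2$. Thus (10) gives

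$$
1/c_i(s^{T+1})\le d^2T^2\lambda^2S\le21d^2T^3Y^2 .
$$

Using $\operatorname{arsinh}a\le\log(1+2a)$ for $a\ge0$, and $\|\Delta\|_1=V$, we obtain

$$
\sum_i\Omega_{c_i(s^{T+1})}(\Delta_i)\le\lambda V\log\big(1+42d^2T^3Y^2\lambda V\big).
$$

Substitute this and (11) into (9). The term $E$ cancels, and dividing by two proves the theorem. ∎

### A.6 Aggregation regret over a finite pool

**Lemma A.5.** *If $|y_t|\le1$ for all $t$, the rule of Step 3 satisfies*

$$
L_T(\hat y)-\min_kL_{T,k}\le32\log N .
$$

*For arbitrary outcomes and any sequence $q_1,\dots,q_T\in[-1,1]$, it satisfies*

$$
L_T(\hat y)-\min_kL_{T,k}\le32\log N+25\Big(\log^2N\sum_t(y_t-q_t)^4\Big)^{1/3}.
$$

*Proof.* The function $\Phi_t(\eta)=-\eta^{-1}\log\big(N^{-1}\sum_ke^{-\eta L_{t,k}}\big)$ is non-increasing in $\eta$, by the power-mean inequality. Moreover $\mu_t=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$, and $\eta_t$ is non-increasing in $t$. Hence

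$$
\sum_t\mu_t\le\Phi_T(\eta_T)\le\min_kL_{T,k}+G_{T-1}.
$$

The regret is therefore at most $2G_T-G_0$.

Put $\gamma_t=G_t-G_{t-1}$ and $\varepsilon_t=y_t-q_t$. The map $a\mapsto e^{-\eta(a-y)^2}$ is concave wherever $2\eta(a-y)^2\le1$. By Jensen's inequality, $\gamma_t=0$ unless $2\eta_t(|\varepsilon_t|+2)^2>1$. Since $\eta_t\le1/32$, a round with $\gamma_t>0$ must have

$$
|\varepsilon_t|>2\qquad\text{and}\qquad8\eta_t\varepsilon_t^2>1 .
$$

This cannot happen when $|y_t|\le1$, which proves the first claim.

In a round with $\gamma_t>0$, the losses of the $N$ forecasts lie in an interval of length at most $4(|\varepsilon_t|+2)\le8|\varepsilon_t|$. Convexity of the loss gives $\gamma_t\le8|\varepsilon_t|$. Together with Hoeffding's lemma, it also gives

$$
\gamma_t\le8\eta_t\varepsilon_t^2\le64\eta_t^2\varepsilon_t^4 .
$$

Thus $\gamma_t^3\le256\varepsilon_t^4$ and $G_{t-1}^2\gamma_t\le64\varepsilon_t^4\log^2N$. As $N\ge3$,

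$$
G_t^3-G_{t-1}^3\le7\max\{G_{t-1}^2\gamma_t,\gamma_t^3\}\le1792\,\varepsilon_t^4\log^2N .
$$

Summing gives $G_T\le G_0+(1792\log^2N\sum_t\varepsilon_t^4)^{1/3}$. The second claim follows because $2\cdot1792^{1/3}<25$. ∎

### A.7 Geometric grids and the oracle inequality

For $a,Q\ge0$, the grid of prices satisfies

$$
\min_\lambda\Big(a\lambda+\frac Q{\lambda^2}\Big)\le3(Qa^2)^{1/3}+64a+\frac Q{T^6}.
\tag{12}
$$

To see this, let $\lambda^\star=(Q/a)^{1/3}$, with $\lambda^\star=\infty$ if $a=0$. If some grid point is at least $\lambda^\star$, the smallest such point is at most $\max\{64,2\lambda^\star\}$. Otherwise the largest grid point lies in $[T^3,\lambda^\star]$. Either choice gives (12).

*Proof of Theorem 2(a).* Clipping cannot increase the loss of a raw forecast when $|y_t|\le1$. By Lemma A.5, it remains to find an expert with regret at most $C\Psi_T(u)$.

Every expert has regret at most $4T$, so we may assume $V_T\le T$. Apply Theorem A.4 with $\kappa=1$, for which $V=V_T$ and $Y\le2$. All grid prices are at most $128T^3$, so the logarithm multiplying $\lambda V$ is at most $C\Lambda$. The regret of expert $(\lambda,1)$ is thus at most

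$$
C\Big(\lambda V_T\Lambda+\frac{Q_T}{\lambda^2}+\|u_1\|_2^2+d\log(1+T)\Big).
$$

Use (12) with $a=V_T\Lambda$, noting that $Q_T/T^6\le16$. Restoring the units gives the result. ∎

*Proof of Theorem 2(b).* Here $\bar V_T=1+V$ with $V=\|u_1\|_1+V_T$. Put $\varepsilon_t=y_t-x_t^\top u_t$. Since $|\hat y_t-x_t^\top u_t|\le2$, Hölder's inequality gives

$$
L_T(\hat y)-L_T(u)\le4\sum_t|\varepsilon_t|+4T\le4T^{3/4}Q_T^{1/4}+4T\le8\max\{T^3,Q_T^{1/3}\}.
$$

This proves the claim if $Q_T>T^9$ or $V>T^3$.

Otherwise $Y\le2+T^{9/4}$, and the logarithm in Theorem A.4 is again at most $C\Lambda$. That theorem with $\kappa=0$, together with (12) and $Q_T/T^6\le Q_T^{1/3}$, provides an expert with regret at most

$$
C\big[(Q_TV^2\Lambda^2)^{1/3}+V\Lambda+Q_T^{1/3}+1\big].
$$

Lemma A.5 with $q_t=x_t^\top u_t$ adds at most $C[\Lambda+(Q_T\Lambda^2)^{1/3}]$, since $\log N\le C\Lambda$. The sum is at most $C[(Q_T\bar V_T^2\Lambda^2)^{1/3}+\bar V_T\Lambda]$. Restoring the units finishes the proof. ∎

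### A.8 Lower bounds

The argument uses the standard device of random signs on blocks of rounds and coordinates, as in Baby and Wang (2019) and Li et al. (2026). Here the block length varies with the local residual bound.

*Proof of Theorem 3.* Let $X_0=(B_z^2-1)^{1/2}\ge B_z/\sqrt2$. The vectors $z_t$ cycle through $X_0$ times the standard basis of $\mathbb R^M$, and all comparators have zero intercept. Rescale so that $X_0=B=1$. Every comparator below has coordinates in $[-1,1]$, which gives the stated bound on $u_1$.

Let $\mathcal R$ be the supremum of the forecaster's regret over the admissible instances. Since $M\ge d/2$, it suffices to prove

$$
\mathcal R\ge c\min\big\{T,\;(MQP^2)^{1/3}+\sqrt M\,P+M\big\}.
\tag{13}
$$

**Noiseless construction.** Put $n=1+\lfloor P/(2\sqrt M)\rfloor$. In the first $\min\{T,nM\}$ rounds, draw independent uniform signs as outcomes. On each cycle of $M$ rounds, let the comparator be a constant vector that fits these outcomes exactly. Afterwards keep it fixed and let the outcomes equal its forecasts.

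The comparator has zero residuals and path length at most $2\sqrt M(n-1)\le P$. The forecaster's expected loss is at least one in each random round. Hence

$$
\mathcal R\ge\min\{T,nM\}\ge\min\big\{T,\tfrac13(M+\sqrt M\,P)\big\}.
\tag{14}
$$

This proves (13) if $PQ=0$ or if the last minimum equals $T$. Assume from now on that neither holds.

**Noisy construction.** For $k\ge0$, the rounds with $\sigma_t\in(2^{-k-1},2^{-k}]$ form an interval, of length $n_k$ say. Put

$$
a_k=2^{-k-2},\qquad Q'=\sum_kn_ka_k^4\ge\frac Q{256},\qquad \lambda=\Big(\frac{MQ'}P\Big)^{1/3}.
$$

Thus $\lambda P=(MQ'P^2)^{1/3}$. If $\lambda<\sqrt M$, then $\lambda P<\sqrt M\,P$ and (14) already implies (13).

Otherwise let $m_k=\lceil\lambda^2/(Ma_k^2)\rceil\le2\lambda^2/(Ma_k^2)$. Cut interval $k$ into $h_k=\lfloor n_k/(m_kM)\rfloor$ blocks of $m_kM$ rounds. On all rounds outside these blocks, set both the outcome and the comparator to zero. The quantity $W=M\sum_kh_ka_k^2$ satisfies

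$$
\frac{\lambda P}2-M\le W\le\lambda P,
$$

because $MQ'/\lambda^2=\lambda P$ and $\sum_ka_k^2\le1$.

Within a block of level $k$, draw the outcomes independently and uniformly from $\{-a_k,a_k\}$. Each coordinate occurs $m_k$ times. Set its comparator value to $a_k/(2\sqrt{m_k})$ times the sign of the sum of its outcomes, with $\operatorname{sign}0=1$.

The residuals are at most $2a_k<\sigma_t$. The comparator on the block has Euclidean norm at most $Ma_k^2/(2\lambda)$. The path length is at most twice the sum of these norms, hence at most $W/\lambda\le P$. Every realisation is therefore admissible.

A sum $Z$ of $m$ independent signs has $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{m/3}$. For each coordinate of each block, the comparator therefore improves on the zero forecast in expectation by at least

$$
a_k^2\Big(\frac1{\sqrt3}-\frac14\Big)\ge\frac{a_k^2}4 .
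$$

No causal forecaster improves on the zero forecast in expectation. Thus $\mathcal R\ge W/4\ge\lambda P/8-M/4$. By (14), $M\le3\mathcal R$, so $\lambda P\le14\mathcal R$. Together with (14), this proves (13). ∎

**Remark A.6 (The fourth moment is the threshold).** Take $M=1$ in the same units, and fix $n\le T$. Draw the first $n$ outcomes independently and uniformly from $\{-2\sqrt n,2\sqrt n\}$. Let the comparator be constant and equal to the sign of their sum, and let all later outcomes equal that sign.

The expected regret of any forecaster is at least $4n/\sqrt3-n\ge n$. The $p$-th powers of the comparator's absolute residuals sum to at most $3^pn^{1+p/2}$. A bounded empirical $p$-th moment therefore allows regret of order $T^{2/(p+2)}$, which exceeds $T^{1/3}$ for every $0<p<4$. For $p=4$, the example shows that with unbounded outcomes a term of order $Q_T^{1/3}$ is unavoidable even without drift.
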